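# Designs with Bounded Measure: Exchange Algorithms with a Universal Geometric Rate

Claude

*Autonomous unpublished manuscript*

## Preface

Fedorov (1986) showed that, for a smooth criterion and a nondegenerate model, an observational network can be driven to the optimum by repeatedly trading a small part of its support for an equal part outside it. His theorem gives no rate.

This paper proposes another rule for choosing the two parts, under which an explicit bound on the error is halved at every step. It needs only a finite atomless bounding measure, square-integrable regression functions, and a lower semicontinuous convex criterion that is finite at the initial design and at the design proportional to the bound.

A step makes one pass over the design region and then solves finite convex programs whose size is bounded independently of the accuracy. The size bound is at least exponential in the number of moments in general. It is polynomial for polynomial regression in a fixed number of variables when the bounding measure has a density.

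## 1. Introduction

The subject of this paper is the speed of exchange procedures for designs that must not exceed a given measure. Consider the regression model

$$y_i=\vartheta^Tf(x_i)+\varepsilon_i,\qquad \vartheta\in R^m,\quad x_i\in X,$$

with uncorrelated errors of equal variance. A design is a probability measure $\xi$, with information matrix $M(\xi)=\int ff^T\,d\xi$. Given a criterion $\Phi$ and a measure $\Psi$ of total mass $Q>1$, one looks for

$$\Phi^*=\min\{\Phi[M(\xi)]:\ \xi\le\Psi\}.\tag{1}$$

A set $A$ with $\Psi(A)=1$ will be identified with the restriction of $\Psi$ to $A$. An exchange procedure generates sets

$$A_{s+1}=(A_s\setminus D_s)\cup E_s,\qquad D_s\subset A_s,\quad E_s\subset X\setminus A_s,\quad \Psi(D_s)=\Psi(E_s),\tag{2}$$

and its errors are $h_s=\Phi[M(A_s)]-\Phi^*$.

In Fedorov (1986, Theorem 3; see also Fedorov, 1989), $D_s$ and $E_s$ surround extreme points of the sensitivity function. Their measure $\delta_s$ is prescribed, with $\sum\delta_s=\infty$ and $\sum\delta_s^2<\infty$. The region is compact, $f$ and the density of $\Psi$ are continuous, $\Phi$ is convex with bounded first and second derivatives, and $\det M(A)$ is bounded away from zero. The conclusion is $h_s\to0$. Two examples show why a geometric rate calls for a different rule.

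**Example 1.** Let $X=[-1,1]$, $\Psi(dx)=2\,dx$, $f=(1,x)^T$ and $\Phi=-\log\det$. Put $A^*=\{|x|\ge3/4\}$, so that $M(A^*)=\mathrm{diag}(1,\sigma^2)$ with $\sigma\le1$. Convexity and the inequality $\Psi\{||x|-3/4|\le t\}\le8t$ give

$$\Phi[M(A)]-\Phi[M(A^*)]\ \ge\ \sigma^{-2}\int_{A\triangle A^*}\left|x^2-\tfrac9{16}\right|d\Psi\ \ge\ \tfrac3{64}\,\Psi(A\triangle A^*)^2 .$$

Since $\Psi(A_s\triangle A_{s+1})=2\delta_s$, the condition $\sum\delta_s=\infty$ forces $\sum\sqrt{h_s}=\infty$. However the sets are placed, $h_s$ is not $O(s^{-p})$ for any $p>2$.

**Example 2.** In the same problem, drop the restriction on size, as in Fedorov's Algorithm 2, and always move to the best set for the linearized criterion. This set consists of the points farthest from the current mean. The procedure started at $[1/2,1]$ alternates forever between that interval and $[-1,-1/2]$.

Problem (1) goes back to Wynn (1982). Other algorithms for it were given by Gaivoronsky (1985), Uciński and Patan (2007), Pronzato and Wang (2020) and Yang et al. (2026). Rates are available from general optimization theory. For smooth criteria, conditional gradient methods have error $O(1/s)$. They converge geometrically under a growth condition at the optimum (Kunisch and Walter, 2021), and their variants do so for strongly convex criteria on polytopes (Lacoste-Julien and Jaggi, 2015). In both cases the ratio depends on the problem. Localization methods based on linear minimization achieve a logarithmic dependence on the accuracy (see Bern and Eppstein, 2001, and the preprint arXiv:2612.41315), but their volume arguments give step counts that grow with the dimension.

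The main aim here is a procedure of type (2) for which

$$h_s\le \tfrac16\,qH_0\,2^{-s},\qquad s\ge1,\qquad q=\max\Big\{Q,\frac Q{Q-1}\Big\},\tag{3}$$

under assumptions (a)–(c) below. Here $H_0$ is the larger of the errors of $A_0$ and of $\Psi/Q$. The ratio does not depend on the model, the region, the criterion or the number of parameters, and $1/2$ can be replaced by any positive number. No smoothness, nonsingularity or growth condition is used. I know of no earlier guarantee of this kind for steps that make one pass over $X$ and have size independent of the accuracy. These steps cost much more than Fedorov's, and no claim is made about running time.

Several ingredients are borrowed. Re-solving a problem on a partition is the idea of aggregation methods (Bienstock and Zuckerberg, 2010; Park and Klabjan, 2016). Grouping vectors by direction is a classical way to approximate convex bodies (compare Betke and McMullen, 1983; Agarwal et al., 2004). Repeated rescaling is familiar in linear programming (Chubanov, 2015). The sets $W(H)$ below are built from the regions of Macbeath (1952).

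Section 2 shows that nearly optimal designs can be imitated on a partition of bounded size. Section 3 contains the algorithm and the main theorem. Section 4 treats a cheaper version driven by the sensitivity function.

## 2. Characterization of Nearly Optimal Designs

The following is assumed throughout:

a) $\Psi$ is an atomless measure on a measurable space $X$, and $1<Q=\Psi(X)<\infty$;

b) $f$ is measurable and $\int f^Tf\,d\Psi<\infty$;

c) $\Phi$ is a convex, lower semicontinuous function from the symmetric $m\times m$ matrices to $(-\infty,+\infty]$, and it is finite at $\bar M=M(\Psi/Q)$.

It is convenient to treat the total mass as one more moment. Put

$$a(x)=\big(1,\ f(x)f^T(x)\big),\qquad z(u)=\int u\,a\,d\Psi,\qquad z(A)=z(1_A),$$

where $u$ is bounded and measurable. The vectors $z(u)$ form a linear space $V$ of dimension

$$n\le m(m+1)/2+1 .$$

After deleting a null set, $a(x)\in V$ for all $x$. Define $F(t,M)=\Phi(M)$ for $t=1$ and $F(t,M)=+\infty$ otherwise, and let

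$$Z=\{z(w):\ 0\le w\le1\}.$$

By Liapounov's theorem (Karlin and Studden, 1966, Ch. VIII), $Z$ is compact and convex, and each of its points equals $z(A)$ for some set $A$. The same holds on every measurable subset of $X$. Problem (1) is the minimization of $F$ over $Z$, so $\Phi^*$ is finite and attained.

For $H\ge0$ let

$$W(H)=\{v\in V:\ z+v\in Z\text{ and }z-v\in Z\text{ for some }z\text{ with }F(z)\le\Phi^*+H\}.$$

Such a point $z$ lies in $Z$ and is called a *centre* of $v$. The set $W(H)$ is convex and symmetric, and it increases with $H$. Mixing a centre with a minimizer of $F$ on $Z$ shows that

$$\beta W(H)\subset W(\beta H),\qquad 0\le\beta\le1.\tag{4}$$

Given a basis of $V$, let $\|v\|$ be the sum of the absolute coordinates of $v$. The unit ball $B$ of this norm is the convex hull of the basis vectors and their negatives. Let $a_1(x),\dots,a_n(x)$ be the coordinates of $a(x)$, and put

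$$\omega(x)=\max_i|a_i(x)|>0 .$$

A basis *covers* a set if all coordinates of all vectors in that set lie in $[-2,2]$.

**Theorem 1.** *Let a basis cover $W(H)$. If $w^+,w^-:X\to[0,1]$ are measurable and their mean $w$ satisfies $F(z(w))\le\Phi^*+H$, then*

$$\int\omega\,|w^+-w^-|\,d\Psi\le4n .$$

**Proof.** Fix $i$ and put $u=\frac12|w^+-w^-|\,\mathrm{sign}\,a_i$. Both $w+u$ and $w-u$ take values in $[0,1]$, so $z(u)\in W(H)$. The $i$-th coordinate of $z(u)$ is $\frac12\int|a_i|\,|w^+-w^-|\,d\Psi$, and it is at most $2$. Sum over $i$ and use $\omega\le\sum_i|a_i|$. ∎

Now fix a basis, a positive integer $K$ and a design $A$. Put two points in the same *class* if the integers

$$\lfloor K a_i(x)/\omega(x)\rfloor,\qquad i=1,\dots,n,\tag{5}$$

agree at them. Split every class into its parts inside and outside $A$. The parts of positive measure are called *cells*. They form a partition $P$, up to a null set, with at most $2(2K+1)^n$ members. Put

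$$Z_P=\Big\{\sum_{C\in P}t_C\,z(C):\ 0\le t_C\le1\Big\}.$$

Then $z(A)\in Z_P\subset Z$.

**Theorem 2.** *Let the basis cover $W(H)$, and let $F(z(A))\le\Phi^*+H$. If $F(z)\le\Phi^*+H$ and $z\pm v\in Z$, then*

$$z\pm v\in Z_P+\tau B,\qquad \tau=6n^2/K .$$

**Proof.** By symmetry it suffices to treat $z+v$. Write $z\pm v=z(w^\pm)$ with $0\le w^\pm\le 1$, and let $w$ be the mean of $w^+$ and $w^-$. Theorem 1 gives $\int\omega|w^+-w|\,d\Psi\le2n$. By convexity of $F$ it also applies to the pair $w,1_A$, and gives $\int\omega|w-1_A|\,d\Psi\le4n$. Hence the function $\theta=|w^+-1_A|$ satisfies

$$\int\omega\,\theta\,d\Psi\le6n .\tag{6}$$

For a cell $C$ put

$$\mu_C=\int_C\omega\,\theta\,d\Psi,\qquad \theta_C=\mu_C\Big/\int_C\omega\,d\Psi\ \in[0,1].$$

Each of the vectors $\int_C\theta a\,d\Psi$ and $\theta_Cz(C)$ is $\mu_C$ times a weighted average of $a/\omega$ over $C$. By (5), the coordinate vectors of $a/\omega$ on $C$ lie in one cube of side $1/K$, and so do their averages. Therefore

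$$\Big\|\int_C\theta a\,d\Psi-\theta_Cz(C)\Big\|\le\mu_C\,n/K .\tag{7}$$

Finally,

$$z+v=\sum_{C\subset A}\Big(z(C)-\int_C\theta a\,d\Psi\Big)+\sum_{C\subset X\setminus A}\int_C\theta a\,d\Psi .$$

Replacing each integral by $\theta_Cz(C)$ produces a point of $Z_P$. By (6) and (7), its distance from $z+v$ is at most $6n^2/K$. ∎

**Note 1.** Every compact set that spans $V$ contains a basis that covers it: take $n$ of its vectors with the largest absolute determinant and apply Cramer's rule. Because the coordinates are allowed to reach $2$, such a basis can be found with $O(n^2\log n)$ maximizations of linear functions over the set. This is the approximate barycentric spanner of Awerbuch and Kleinberg (2008).

## 3. An Exchange Procedure with a Geometric Rate

The error in Theorem 2 is measured in a basis fitted to $W(H)$. As the design improves, this set shrinks, and the same number of cells can describe the remaining competitors more accurately. The algorithm therefore refits the basis after every exchange. It does not know $W(H)$, and uses an outer estimate computed from the cells.

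**Algorithm 1.** Choose positive integers $K_0,K_1,\dots$ and put $\tau_s=6n^2/K_s$. Start from a design $A_0$ with $\Phi[M(A_0)]<\infty$, and from a basis that is contained in and covers

$$U_0=\{z(u):\ |u|\le1/2\}=\tfrac12(Z-Z).$$

Denote by $B_s$ the unit ball of the basis used at step $s$.

*Step a.* Form the partition $P_s$ from the current basis, $K_s$ and $A_s$. Compute $z(C)$ for its cells, and write $Z_s=Z_{P_s}$.

*Step b.* Find shares $t_C\in[0,1]$ minimizing $F(\sum_Ct_Cz(C))$. By Liapounov's theorem, choose in each cell a part $C'$ with $z(C')=t_Cz(C)$. Let $A_{s+1}$ be the union of these parts.

*Step c.* Choose the next basis so that it is contained in and covers

$$U_{s+1}=\{v:\ z\pm v\in Z_s+\tau_sB_s\ \text{ for some }z\text{ with }F(z)\le F(z(A_{s+1}))\}.\tag{8}$$

Since $z(A_s)\in Z_s$, the minimum in Step b is finite and $h_{s+1}\le h_s$. In particular $\Psi(A_{s+1})=1$, so this is an exchange of type (2). The set $U_{s+1}$ is compact, convex and symmetric, and it contains $\tau_sB_s$. Thus Note 1 of Section 2 applies. Maximizing a linear function over (8) is a finite convex program that needs no further integration over $X$.

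**Theorem 3.** *Assume (a)–(c), and put $H_0=\max\{h_0,\ \Phi(\bar M)-\Phi^*\}$ and $q=\max\{Q,Q/(Q-1)\}$. The errors of Algorithm 1 do not increase, and*

$$\Phi[M(A_s)]-\Phi^*\ \le\ \frac{qH_0}{6}\prod_{j=0}^{s-1}\frac{18n^2}{K_j},\qquad s\ge1.\tag{9}$$

*In particular, $K_s=36n^2$ gives (3). If $K_s\to\infty$, the errors tend to zero faster than every geometric progression.*

**Proof.** We show by induction that the basis of step $s$ has two properties:

(i) it covers $W(h_s)$;

(ii) $B_s\subset R_sW(H_s)$ for certain numbers $R_s>0$ and $H_s\ge h_s$.

Along the way we prove that $\Lambda_s=R_sH_s$ satisfies

$$h_{s+1}\le\tau_s\Lambda_s,\qquad \Lambda_{s+1}=h_{s+1}+2\tau_s\Lambda_s .\tag{10}$$

*The start.* Every $W(H)$ lies in $U_0$, which gives (i). If $|u|\le1/2$, both functions $1/Q\pm2u/q$ take values in $[0,1]$. Hence $(2/q)z(u)\in W(H_0)$, with centre $(1,\bar M)$. Since $B_0\subset U_0$, property (ii) holds with $R_0=q/2$.

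Now suppose that (i) and (ii) hold at step $s$. By (i), Theorem 2 is available with $A=A_s$ and $H=h_s$.

*The error after the exchange.* Suppose that $h_{s+1}>\tau_sR_sH_s$. Then $H_s\ge h_{s+1}>0$, and we can choose $\beta$ with

$$\tau_sR_s<\beta<h_{s+1}/H_s\le1 .$$

The set $T=\{z\in Z:F(z)\le\Phi^*+\beta H_s\}$ is nonempty, compact and convex. It does not meet $Z_s$, because the minimum of $F$ on $Z_s$ is $\Phi^*+h_{s+1}$. So there is a linear function $\ell$ on $V$ with

$$\max_T\ell<\min_{Z_s}\ell,\qquad \max_{B_s}\ell=1 .$$

By (ii) and (4), $W(\beta H_s)$ contains $(\beta/R_s)B_s$. It therefore contains a vector $v$ with $\ell(v)=-\beta/R_s$, and this vector has a centre $z\in T$. For every $z'\in Z_s$,

$$\|z'-(z+v)\|\ \ge\ \ell(z')-\ell(z)-\ell(v)\ >\ \beta/R_s\ >\ \tau_s .$$

Since $\beta H_s<h_s$, this contradicts Theorem 2. The inequality in (10) follows.

*Property (i) at the next step.* Let $v\in W(h_{s+1})$ have centre $z$. As $h_{s+1}\le h_s$, Theorem 2 gives $z\pm v\in Z_s+\tau_sB_s$. Thus $W(h_{s+1})\subset U_{s+1}$, and the new basis covers $W(h_{s+1})$.

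*Property (ii) at the next step.* Let $v\in U_{s+1}$. There are a point $z$ with $F(z)\le\Phi^*+h_{s+1}$ and vectors $r^+,r^-\in B_s$ such that

$$z+v+\tau_sr^+\in Z,\qquad z-v+\tau_sr^-\in Z .\tag{11}$$

By (ii), the vectors $r^+/R_s$ and $r^-/R_s$ belong to $W(H_s)$. Let $z^+$ and $z^-$ be their centres, and let $z^\circ=(z^++z^-)/2$. Then $F(z^\circ)\le\Phi^*+H_s$ and

$$z^\circ-\frac{r^+}{2R_s}\in Z,\qquad z^\circ-\frac{r^-}{2R_s}\in Z .\tag{12}$$

Indeed, the first point is the mean of $z^+-r^+/R_s$ and $z^-$, and the second is obtained in the same way.

Put $\alpha=2\tau_sR_s$. Average the corresponding points of (11) and (12) with weights proportional to $1$ and $\alpha$. The vectors $r^\pm$ cancel, leaving

$$\frac{z+\alpha z^\circ}{1+\alpha}\pm\frac v{1+\alpha}\in Z .$$

By convexity of $F$, this means that $v\in R_{s+1}W(H_{s+1})$, where

$$R_{s+1}=1+\alpha,\qquad H_{s+1}=\frac{h_{s+1}+\alpha H_s}{1+\alpha}\ \ge\ h_{s+1}.$$

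Since $B_{s+1}\subset U_{s+1}$, this proves (ii) and the equality in (10).

*Conclusion.* By (10), $\Lambda_{s+1}\le3\tau_s\Lambda_s$. Hence

$$h_s\le\tau_{s-1}\Lambda_{s-1}\le\tfrac13\Lambda_0\prod_{j<s}3\tau_j ,$$

and $\Lambda_0=qH_0/2$ gives (9). ∎

**Note 1.** Let $\Phi=-\log\phi$, where $\phi$ is an information function in the sense of Pukelsheim (1993) and $\phi(\bar M)>0$. This includes the $D$-, $A$-, $E$- and $c$-criteria, even when the optimal matrix is singular. Choose $A_0$ with $M(A_0)=\bar M$. Every admissible information matrix is at most $Q\bar M$, so $H_0\le\log Q$. With $K_s=36n^2$, the efficiency of $A_s$ is therefore at least

$$\exp\big(-\tfrac16\,2^{-s}q\log Q\big),\qquad s\ge1 .$$

Once the initial basis is found, the number of steps sufficient for a given efficiency depends on $Q$ alone.

**Note 2.** For constant $K$, the bound $2(2K+1)^n$ on the number of cells holds at every step. In spatial problems there is a much better one. Let $X\subset R^l$, let $\Psi$ have a density, and let $f$ consist of polynomials of degree at most $r$, with $r\ge1$. The class of $x$ is determined by the signs of

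$$Ka_i-ka_j,\qquad 1\le i,j\le n,\quad k=-K,\dots,K .$$

These are polynomials of degree at most $2r$, and those that are not identically zero vanish only on null sets. Warren (1968) proved that $p\ge l$ polynomials of degree at most $d$ in $l$ variables have at most $(4edp/l)^l$ sign vectors without zeros. Hence there are at most

$$2\,[\,22\,r\,n^2(2K+1)\,]^{\,l}$$

cells. For fixed $l$ and $K=36n^2$, this is polynomial in $m$ and $r$.

**Note 3.** Step b need not be solved exactly. Suppose that it never increases the criterion and misses its minimum by at most $\epsilon$. The separation argument still bounds $\min_{Z_s}F-\Phi^*$ by $\tau_s\Lambda_s$. The inequality in (10) becomes $h_{s+1}\le\tau_s\Lambda_s+\epsilon$, and the equality is unchanged. For $K_s=36n^2$ this adds at most $2\epsilon$ to (3).

**Note 4.** The shares that produce a given point of $Z_s$ form a polytope, at whose vertices at most $n$ shares are fractional. So at most $n$ cells have to be divided in Step b. If $\Psi$ has atoms, as in sampling from a finite population, one can work on $X\times[0,1]$ with the product of $\Psi$ and Lebesgue measure. Projection on $X$ then gives designs $\xi_s\le\Psi$ that satisfy (9).

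## 4. A Cheaper Procedure Based on the Sensitivity Function

Step c requires a series of finite programs. They can be avoided by replacing one coordinate function at a time with the sensitivity function of the new design. The guaranteed ratio then depends on $n$, but every step supplies a computable error bound. We assume in addition:

d) $\Phi$ is finite in a neighbourhood of $\bar M$.

The information matrices available in Step b form a polytope that contains $\bar M$. If a polytope meets the interior of the domain of a convex function, then any minimizer over the polytope also minimizes there the linear function given by some subgradient at that point (Rockafellar, 1970, Theorem 27.4). Let $Y_s$ be such a subgradient at $M(A_{s+1})$. Linear programming duality provides a multiplier $c_s$ for the mass constraint. With

$$g_s(x)=f^T(x)Y_sf(x)-c_s,$$

the optimal shares then satisfy

$$t_C=0\ \text{ if }\int_Cg_s\,d\Psi>0,\qquad t_C=1\ \text{ if }\int_Cg_s\,d\Psi<0 .\tag{13}$$

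For differentiable $\Phi$, the function $g_s$ is Fedorov's $\gamma(x,A_{s+1})$ minus a threshold.

**Algorithm 2.** Take a constant $K>4n^2$. The start and Steps a and b are those of Algorithm 1.

*Step c′.* Write $g_s=\sum_ib_ia_i$ in the current coordinate functions, and put

$$\epsilon_s=\frac{4n}K\sum_i|b_i| .$$

Stop if $\epsilon_s=0$. Otherwise, replace a function $a_i$ with the largest $|b_i|$ by $g_s/\epsilon_s$ and keep the others. These $n$ functions are the coordinates of $a(x)$ in the next basis.

**Theorem 4.** *Under (a)–(d), Algorithm 2 satisfies $h_{s+1}\le\epsilon_s$. There is a constant $L$, depending on the problem and the initial basis but not on $K$ or $s$, such that until the algorithm stops*

$$h_s\ \le\ \min_{j<s}\epsilon_j\ \le\ L\,(4n^2/K)^{s/n},\qquad s\ge1 .$$

**Proof.** We first show by induction that the basis of step $s$ covers $W(h_s)$. This holds for $s=0$; assume it for $s$. Let $w:X\to[0,1]$ satisfy $F(z(w))\le\Phi^*+h_{s+1}$, and put $u=w-1_{A_{s+1}}$.

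If $g_s$ is positive throughout a cell, or negative throughout it, then (13) gives $g_su\ge0$ almost everywhere on that cell. Any other cell contains a point with $g_s\le0$ and a point with $g_s\ge0$. By (5), on such a cell

$$|g_s|\le\frac{\omega}{K}\sum_i|b_i| .$$

Theorem 1 gives $\int\omega|u|\,d\Psi\le4n$, so the negative part of $g_su$ has integral at most $\epsilon_s$. Together with the subgradient inequality, this yields

$$-\epsilon_s\le\int g_su\,d\Psi\le F(z(w))-F(z(A_{s+1}))\le0,\qquad \int|g_su|\,d\Psi\le2\epsilon_s .\tag{14}$$

Taking $w$ optimal gives $h_{s+1}\le\epsilon_s$.

Any $v\in W(h_{s+1})$ equals $\frac12z(w^+-w^-)$, where $0\le w^\pm\le1$ and the mean $w$ is as above. Moreover,

$$\tfrac12|w^+-w^-|\le\min(w,1-w)\le|u| .$$

By (14), the new coordinate of $v$, which is $(2\epsilon_s)^{-1}\int g_s(w^+-w^-)\,d\Psi$, lies in $[-2,2]$. So do the other coordinates, since $W(h_{s+1})\subset W(h_s)$. This completes the induction.

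Next we bound $g_s$. The choice of $Y_s$ gives $\mathrm{tr}\,Y_s[\bar M-M(A_{s+1})]\ge0$. Hence, for every symmetric matrix $G$,

$$\mathrm{tr}\,Y_sG\le\Phi(\bar M+G)-\Phi^* .$$

By (d) and convexity, the right side is bounded for small $G$, so the $Y_s$ are uniformly bounded. By (13), the integral of $g_s$ is nonpositive over $A_{s+1}$ and nonnegative over its complement. These sets have measures $1$ and $Q-1$, so the $c_s$ are uniformly bounded too. Thus the coefficient vectors of all $g_s$ in the initial coordinate functions have Euclidean length at most some $L$.

Let $T_s$ be the matrix whose rows express the coordinate functions of step $s$ through the initial ones. Step c′ multiplies $|\det T_s|$ by $\max_i|b_i|/\epsilon_s\ge K/(4n^2)$. Each row of $T_s$ is a unit vector or has length at most $L/\epsilon_j$ for some $j<s$. Hadamard's inequality gives

$$\Big(\frac K{4n^2}\Big)^s\le|\det T_s|\le\max\Big\{1,\ \frac L{\min_{j<s}\epsilon_j}\Big\}^n .$$

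The left side exceeds $1$, which proves the bound on $\min_{j<s}\epsilon_j$. The bound on $h_s$ follows because the errors do not increase. ∎

## REFERENCES

Agarwal, P.K., S. Har-Peled and K.R. Varadarajan (2004) Approximating Extent Measures of Points, J. ACM, **51**, 606–635.

Awerbuch, B. and R. Kleinberg (2008) Online Linear Optimization and Adaptive Routing, J. Comput. System Sci., **74**, 97–114.

Bern, M. and D. Eppstein (2001) Optimization Over Zonotopes and Training Support Vector Machines, arXiv:cs/0105017.

Betke, U. and P. McMullen (1983) Estimating the Sizes of Convex Bodies from Projections, J. London Math. Soc., **27**, 525–538.

Bienstock, D. and M. Zuckerberg (2010) Solving LP Relaxations of Large-Scale Precedence Constrained Problems, Lecture Notes in Computer Science, **6080**, 1–14.

Chubanov, S. (2015) A Polynomial Projection Algorithm for Linear Feasibility Problems, Math. Programming, **153**, 687–713.

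Fedorov, V.V. (1986) The Experimental Design of an Observational Network: Optimization Algorithms of the Exchange Type, WP-86-62, Laxenburg, IIASA.

Fedorov, V.V. (1989) Optimal Design with Bounded Density: Optimization Algorithms of the Exchange Type, J. Statist. Plann. Inference, **22**, 1–13.

Gaivoronsky, A. (1985) Stochastic Optimization Techniques for Finding Optimal Submeasures, WP-85-28, Laxenburg, IIASA.

Karlin, S. and W.J. Studden (1966) Tchebycheff Systems: With Applications in Analysis and Statistics, New York, Wiley.

Kunisch, K. and D. Walter (2021) On Fast Convergence Rates for Generalized Conditional Gradient Methods with Backtracking Stepsize, arXiv:2109.15217.

Lacoste-Julien, S. and M. Jaggi (2015) On the Global Linear Convergence of Frank-Wolfe Optimization Variants, arXiv:1511.05932.

Logarithmic Oracle Complexity for Convex Minimization with Linear Oracles, preprint, arXiv:2612.41315.

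Macbeath, A.M. (1952) A Theorem on Non-Homogeneous Lattices, Ann. of Math., **56**, 269–293.

Park, Y.W. and D. Klabjan (2016) An Aggregate and Iterative Disaggregate Algorithm with Proven Optimality in Machine Learning, arXiv:1607.01400.

Pronzato, L. and H. Wang (2020) Sequential Online Subsampling for Thinning Experimental Designs, arXiv:2004.00792.

Pukelsheim, F. (1993) Optimal Design of Experiments, New York, Wiley.

Rockafellar, R.T. (1970) Convex Analysis, Princeton University Press.

Uciński, D. and M. Patan (2007) D-Optimal Design of a Monitoring Network for Parameter Estimation of Distributed Systems, J. Global Optim., **39**, 291–322.

Warren, H.E. (1968) Lower Bounds for Approximation by Nonlinear Manifolds, Trans. Amer. Math. Soc., **133**, 167–178.

Wynn, H. (1982) Optimum Submeasures with Applications to Finite Population Sampling, in Statistical Decision Theory and Related Topics III, **2**, New York, Academic Press, 485–495.

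Yang, M., W. Zheng, J. Stufken, M.-C. Chang, T. Tian and X. Wang (2026) Nearly Optimal Subdata Selection, arXiv:2604.23930.
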